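\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\mathrm d}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Sch}{Sch}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Hyperuniform point processes as lattices\\ with weakly dependent perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

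\begin{document}
\maketitle

\begin{abstract}
We show that the Ginibre process and the zeros of the flat Gaussian analytic function are perturbed lattices whose perturbations are stationary, sub-Gaussian and nearly independent at distance $r$, with an error $\exp(-cr^2/\log^4r)$. For the Ginibre process the error is measured in total variation. For the zeros, the result confirms a prediction of Sodin and Tsirelson. We also prove, in every dimension, that a quasi-local function of i.i.d.\ variables is a hyperuniform point process if and only if it is a lattice with quasi-local perturbations. Its intensity is then an integer. As a corollary, no quasi-local rule commuting with all translations turns a Poisson process into a nonempty hyperuniform one.
\end{abstract}

\section{Introduction}

The usual picture of a hyperuniform point process is a lattice whose points have been moved at random,
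\begin{equation}\label{eq:lattice}
X=\sum_{k\in\Z^d}\delta_{k+\xi_k}.
\end{equation}
Sodin and Tsirelson \cite{ST} proved that the zeros of the flat Gaussian analytic function have this form, with a stationary sub-Gaussian field $(\xi_k)$. The works \cite{BDG,HL,LRY} showed that every planar process satisfying a mild quantitative form of hyperuniformity has such a representation with $\xi_0\in L^2$. Butez, Dallaporta and Garc\'ia-Zelada \cite{BDG} also obtained $\xi_0\in L^p$, for any given $p$, for the Ginibre process.

These results control the size of the perturbations. They give no information on their dependence, because the matching comes from the marriage lemma or from an optimal transport problem. Sodin and Tsirelson pointed this out, and predicted that their perturbations could be chosen nearly independent at large distances. In dimension $d\ge3$, size alone does not detect hyperuniformity: the Poisson process is a perturbed lattice with exponential moments \cite{HPPS}, and even bounded perturbations can destroy hyperuniformity \cite{DFHL}. The relation between the two notions in these dimensions is raised as a direction for further work in \cite[Section 5]{BDG}. Weakly dependent perturbations, on the other hand, preserve hyperuniformity in all dimensions \cite{Fl,KLLY,LK}.

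Is a hyperuniform process with short-range correlations a lattice with short-range perturbations? We give a positive answer in three settings.
\begin{itemize}
\item For all quasi-local functions of i.i.d.\ variables, in every dimension (Theorem \ref{thm:main}).
\item For the zeros of the Gaussian analytic function, with sub-Gaussian perturbations and an almost Gaussian rate of decorrelation (Theorem \ref{thm:gaf}).
\item For the Ginibre process, with sub-Gaussian perturbations and the same rate in total variation (Theorem \ref{thm:gin}).
\end{itemize}
In each case we write the excess of points as the divergence of a weakly dependent \emph{integer} flow, and turn the flow into a matching by a local rule. For Theorem \ref{thm:main} the flow comes from a homological argument. For the Ginibre process it comes from the argument of the characteristic polynomial, which has long-range correlations. Adding an independent Gaussian free field cancels them and produces a Markov field, whose transfer operator across an annulus we compute exactly.

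Section \ref{sec:back} contains the definitions and Section \ref{sec:results} the general results. The two planar processes are treated in Section \ref{sec:app}, and Section \ref{sec:comments} discusses earlier work and open questions. The proofs occupy Sections \ref{sec:proofs} to \ref{sec:nets}.

\section{Background}\label{sec:back}

\subsection{Point processes and hyperuniformity}

We write $Q_k=k+[0,1)^d$, $Q=Q_0$, $\Lambda_L=[0,L)^d$ for $L\in\N$, and $B_r$ for the ball of radius $r$ about $0$. Unless stated otherwise, \emph{stationary} and \emph{equivariant} refer to translations by $\Z^d$. The intensity of a stationary point process $X$ is $\E X(Q)$. We call $X$ \emph{hyperuniform} if $\Var X(\Lambda_L)=o(L^d)$. The notation $O(r^{-\infty})$ means $O(r^{-n})$ for every $n$. Constants $c,C>0$ may change from line to line.

\subsection{Weak dependence}

The coefficient of absolute regularity of two $\sigma$-algebras is
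\[
\beta(\mathcal A,\mathcal B)=\frac12\sup\sum_{i,j}|\P(A_i\cap A'_j)-\P(A_i)\P(A'_j)|,
\]
the supremum being over finite partitions $(A_i)\subset\mathcal A$ and $(A'_j)\subset\mathcal B$. It is the total variation distance between the joint law and the product of the marginals.

Let $\omega=(\omega_k)_{k\in\Z^d}$ be i.i.d.\ with values in a standard Borel space, and let $\omega^r$ be obtained by resampling the coordinates outside $B_r$. For a random vector $f(\omega)$ and an equivariant point process $X(\omega)$, put
\[
\osc_r(f)=\E\big[1\wedge|f(\omega)-f(\omega^r)|\big],\qquad
\osc_r(X)=\E\big[1\wedge W_1\big(X(\omega)|_Q,X(\omega^r)|_Q\big)\big],
\]
where the Wasserstein distance $W_1$ is infinite when the masses differ. By the triangle inequality, resampling only some of the coordinates outside $B_r$ gives at most $2\osc_r$.

We say that $f$ is \emph{quasi-local} if it has moments of all orders and $\osc_r(f)=O(r^{-\infty})$. An equivariant field is quasi-local if its value at the origin is. The process $X$ is quasi-local if $X(Q)$ has moments of all orders and $\osc_r(X)=O(r^{-\infty})$. For instance, this holds if $X(Q)$ has all moments and $X|_Q$ is determined by $\omega$ within a stopping radius having all moments. For $f$ with all moments, H\"older's inequality gives
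\begin{equation}\label{eq:holder}
\big\|f-\E[f\mid\omega_k,\ |k|\le r]\big\|_p\le\|f(\omega)-f(\omega^r)\|_p\le C_{p,f}\osc_r(f)^{1/(2p)} .
\end{equation}
In particular, the covariances of a quasi-local field decay faster than any power.

\subsection{Flows}

An \emph{integer flow} $J$ is an antisymmetric integer function on the oriented edges of $\Z^d$. We write $\partial J(k)$ for the net flow into $k$. We will look for flows such that, for some integer $\nu$,
\begin{equation}\label{eq:div}
X(Q_k)=\nu+\partial J(k)\qquad\text{for all }k\in\Z^d .
\end{equation}
The value of $J$ at the origin is the vector of its values on the edges containing $0$. Restricting $X$ or $J$ to $B_r$ means keeping the cells or edges that meet $B_r$.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $X(\omega)$ be a quasi-local point process on $\R^d$ with intensity $\nu>0$. The following are equivalent.
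\begin{enumerate}
\item $X$ is hyperuniform.
\item $\Var X(\Lambda_L)=O(L^{d-1})$.
\item $\nu$ is an integer and $X$ has the law of $\sum_{k\in\Z^d}\sum_{i=1}^\nu\delta_{k+\xi_{k,i}}$ for some quasi-local field $\xi$.
\end{enumerate}
When they hold, $\xi$ can be taken to be a function of $\omega$ and of independent i.i.d.\ labels, and the equality in 3 to be almost sure.
\end{theorem}

The integrality of $\nu$ is a conclusion of the theorem. It rules out constructions that do not single out a lattice.

\begin{corollary}\label{cor:poisson}
Let $X$ be a function of a homogeneous, independently marked Poisson process, commuting with all translations of $\R^d$. Suppose that $X$ has positive intensity and is quasi-local as a function of the restrictions of the Poisson process to the cells $Q_k$. Then $\lim_L L^{-d}\Var X(\Lambda_L)>0$.
\end{corollary}

Theorem \ref{thm:main} rests on the next two propositions. The second one is also used for both applications.

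\begin{proposition}\label{prop:flow}
If $X(\omega)$ is quasi-local and hyperuniform, then its intensity $\nu$ is an integer and \eqref{eq:div} holds for a quasi-local integer flow $J(\omega)$.
\end{proposition}

\begin{proposition}\label{prop:match}
Let $(X,J)$ be a stationary pair satisfying \eqref{eq:div}, with $J$ an integer flow and $\nu\ge1$. Assume that $M=1+\max_{e\ni0}|J_e|$ has all moments. Let $U=(U_k)$ be i.i.d.\ uniform labels, independent of $(X,J)$. There is an equivariant function $\xi$ of $(X,J,U)$ such that $X=\sum_{k}\sum_{i\le\nu}\delta_{k+\xi_{k,i}}$ and the following hold for $t>0$ and $r\ge2$.
\begin{enumerate}
\item $\P(|\xi_0|>t)\le\sum_{y\in\Z^d}\P\big(M>c(t+|y|)\big)$.
\item $\xi_0$ equals a function of the restriction of $(X,J,U)$ to $B_r$, except on an event of probability at most
\[
\varepsilon(r)=Ce^{-r^2}+\sum_{y\in\Z^d}\P\Big(M>c\,\frac{r+|y|}{\log^2r}\Big).
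\]
\item If $(X,J)$ is an equivariant function of $\omega$, then, with respect to the variables $(\omega_k,U_k)$,
\[
\osc_{3r}(\xi_0)\le2\varepsilon(r)+Cr^d\big(\osc_r(J)+\osc_r(X)^{1/3}\big).
\]
\end{enumerate}
\end{proposition}

If $M$ is sub-Gaussian, then so is $\xi_0$, and $\varepsilon(r)\le C\exp(-cr^2/\log^4r)$.

\section{Application to two planar point processes}\label{sec:app}

We identify $\Z^2$ with $\Z+i\Z$. Both processes are normalized to have intensity one; see \cite{HKPV} for their basic properties.

\subsection{Zeros of the Gaussian analytic function}

Let $F(z)=\sum_{n\ge0}a_n(\sqrt\pi z)^n/\sqrt{n!}$, where the $a_n$ are independent standard complex Gaussians.

\begin{theorem}\label{thm:gaf}
There is an equivariant function $(\xi_k)_{k\in\Z^2}$ of an i.i.d.\ field $\omega$ such that \eqref{eq:lattice} has the law of the zeros of $F$, $\E e^{c|\xi_0|^2}<\infty$, and
\[
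\big\|\xi_k-\E[\xi_k\mid\omega_l,\ |l-k|\le r]\big\|_2\le C\exp(-cr^2/\log^4r),\qquad r\ge2.
\]
\end{theorem}

Thus $\xi$ is within this distance of a $2r$-dependent field, and its covariances at distance $r$ satisfy a bound of the same form. This adds to the theorem of \cite{ST} the near independence predicted there.

\subsection{The Ginibre process}

The Ginibre process is the determinantal process with kernel $K(z,w)=e^{\pi z\bar w-\pi|z|^2/2-\pi|w|^2/2}$.

\begin{theorem}\label{thm:gin}
There is a stationary field $(\xi_k)_{k\in\Z^2}$ such that \eqref{eq:lattice} is the Ginibre process, $\E e^{c|\xi_0|^2}<\infty$, and
\[
\beta\big(\sigma(\xi_k:|k|\le r),\ \sigma(\xi_k:|k|\ge3r)\big)\le C\exp(-cr^2/\log^4r),\qquad r\ge2 .
\]
\end{theorem}

For comparison, the truncated pair correlation of the points themselves is $-e^{-\pi r^2}$. The tail bound answers the question on sub-Gaussian perturbations in \cite[Section 4.2]{BDG}. We have not tried to optimize it.

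\begin{remark}
The perturbations cannot be i.i.d. If they were, with characteristic function $\phi$, then averaging $\Var\int f(\cdot+a)\,\dd X$ over $a\in Q$ would show that the structure factor is $1-|\phi|^2$. Hence $|\phi(u)|^2=e^{-|u|^2/4\pi}$. But the mean measure is Lebesgue, which forces $\phi=0$ on $2\pi\Z^2\setminus\{0\}$.
\end{remark}

\section{Related work and comments}\label{sec:comments}

The implication $3\Rightarrow1$ in Theorem \ref{thm:main} is the easy one, and results of this type are in \cite{Fl,KLLY,LK}. We know of no earlier converse that controls the dependence of the perturbations.

Passing from flows to matchings goes back to Laczkovich \cite{Lac}, and Marks and Unger \cite{MU} do it equivariantly with large tiles. Our random Lipschitz scale is borrowed from \cite{ST}, and a related cover is used in \cite{ESY}. To make the rule local we use distributed symmetry breaking \cite{Lin}, as is done for colorings in \cite{HSW}.

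Proposition \ref{prop:flow} is related to the existence of local currents for conservation laws of cellular automata \cite{HT}, and to the triviality of cocycles over full shifts \cite{Sch}. There one can evaluate at a constant configuration. Our functions are only defined almost everywhere, and averaging over a reference configuration would destroy integrality. The integrality of $\nu$ resembles the filling constraints of Lieb--Schultz--Mattis type \cite{LSM}.

On a lattice, a Coulomb gas and an independent free field combine into the Villain model \cite{JKKN,GS}; the same idea underlies the local algorithm of \cite{MR}. We apply it to the Ginibre process. The stationary electric field that we use was studied in \cite{SWY}, and free fermion descriptions of this gas are classical, see for instance \cite{Has}. What we add is the total variation estimate of Proposition \ref{prop:annulus}, which includes the phase of the field. The phase is needed to make the flow integer.

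We do not know whether the Ginibre process is a quasi-local function of i.i.d.\ variables, whether its perturbations can be finitely dependent, or whether Theorem \ref{thm:gin} holds for the Coulomb gas at other temperatures.

\section{Proofs of the general results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Assume 1 and take $J$ from Proposition \ref{prop:flow}. Then $X(\Lambda_L)-\nu L^d$ is a sum of $O(L^{d-1})$ values of $J$, whose covariances are summable. This gives 2, and Proposition \ref{prop:match} gives 3. Clearly 2 implies 1.

Assume 3. The counts $X(Q_k)$ form a quasi-local field, so $L^{-d}\Var X(\Lambda_L)$ converges to $\sigma^2=\sum_k\Cov(X(Q_0),X(Q_k))$. For a nonzero $f\in C_c^\infty(\R^d)$, we have likewise
\begin{equation}\label{eq:sigma}
L^{-d}\Var\sum_kf(k/L)X(Q_k)\longrightarrow\sigma^2\|f\|_2^2 .
\end{equation}
Let $Y_k$ be either $\sum_i\big(f(\frac{k+\xi_{k,i}}L)-f(\frac kL)\big)$ or $\int_{Q_k}\big(f(\frac xL)-f(\frac kL)\big)\dd X(x)$, and put $y_k=L^{-1}(1+|k|/L)^{-d-1}$. By the mean value theorem, the moment assumptions and H\"older's inequality, $\|Y_k\|_2\le Cy_k$, and resampling outside $k+B_r$ changes $Y_k$ by $y_kO(r^{-\infty})$ in $L^2$. Hence $\Var\sum_kY_k\le C\sum_ky_k^2=O(L^{d-2})$. The first choice of $Y_k$ shows that $\int f(x/L)\dd X$ has variance $O(L^{d-2})$. The second transfers this bound to the sum in \eqref{eq:sigma}. So $\sigma=0$. \qed

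\subsection{Proof of Corollary \ref{cor:poisson}}

Fix $n\ge1$. The mean measure of $X$ is $\nu$ times Lebesgue, so with probability $1-O(\delta)$ no point is within $\delta$ of the boundary of $n^{-1}Q$. On this event, a configuration within $W_1$-distance less than $\delta$ of $X$ on $Q$ is also within $\delta$ of it on $n^{-1}Q$. Taking $\delta=\osc_r(X)^{1/2}$ shows that $X$ is quasi-local with respect to the lattice $n^{-1}\Z^d$. The limit of variance over volume exists for both lattices and is the same. If it were zero, Proposition \ref{prop:flow} would give $\nu n^{-d}\in\Z$ for every $n$, which is impossible. \qed

\subsection{Proof of Proposition \ref{prop:flow}}

We first show that changing one coordinate of $\omega$ conserves the number of points. This gives a local integer flow between any two samples. We then remove the dependence on the second sample by a diagram chase in a double complex.

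\step{Step 1 -- A conservation law:}
Let $f_k=X(Q_k)$, and let $\Pi_S$, for finite $S\subset\Z^d$, be the orthogonal projections of the Hoeffding decomposition of $L^2(\omega)$. For $S\ne\emptyset$, \eqref{eq:holder} shows that $H_S=\sum_k\Pi_Sf_k$ converges absolutely in $L^2$. By orthogonality and stationarity,
\[
\Var X(\Lambda_L)\ge\sum_x\|\Pi_{S+x}X(\Lambda_L)\|_2^2\ge L^d\big(\|H_S\|_2^2-o(1)\big),
\]
so $H_S=0$. Let $\E_x$ integrate out $\omega_x$. The component on $S$ of $\sum_k(f_k-\E_xf_k)$ is $H_S$ if $x\in S$ and $0$ otherwise, so this sum vanishes. Therefore
\begin{equation}\label{eq:conserve}
\sum_k\big(f_k(\omega)-f_k(\omega')\big)=0\quad\text{a.s.}
\end{equation}
when $\omega'$ is $\omega$ resampled at $x$. The same holds if $(\omega_x,\omega'_x)$ is any coupling of two copies of $\omega_x$, independent of the other coordinates: compare both configurations with a third one, resampled at $x$.

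\step{Step 2 -- Chains:}
A $j$-chain is an integer function on the oriented $j$-cells of the cubical complex $\Z^d$, and $\partial$ is the boundary operator. Thus $1$-chains are integer flows, and all $(d+1)$-chains vanish. On finitely supported chains, let $P$ send a $0$-chain to its total mass placed at $0$, and vanish in higher degrees. There is a linear map $h$, raising the degree by one, such that
\begin{equation}\label{eq:cone}
\partial h+h\partial=\mathrm{id}-P .
\end{equation}
For $d=1$, it sends a vertex to the path joining $0$ to it, and edges to $0$. In general we take $\sum_iP^{\otimes(i-1)}\otimes h\otimes\mathrm{id}^{\otimes(d-i)}$. The image of a cell has bounded coefficients and lies in the smallest box containing the cell and $0$. Let $h_x$ be the translate of $h$ based at $x$.

Call a tuple $(\omega^0,\dots,\omega^n)$ \emph{admissible} if each $\omega^i$ has the law of $\omega$ and the vectors $(\omega^0_k,\dots,\omega^n_k)$, $k\in\Z^d$, are independent. A function of such tuples is \emph{regular} if it is given as a series $\sum_{m\ge1}g_m$, where $g_m$ is everywhere defined, measurable, integer valued, depends only on the coordinates in $B_m$, and
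\begin{equation}\label{eq:regular}
\sup_{\text{admissible}}\|g_m\|_p=O(m^{-\infty})\quad\text{for every }p<\infty .
\end{equation}
By the Borel--Cantelli lemma, almost surely finitely many terms are nonzero. A \emph{regular chain} is an equivariant chain-valued function whose coefficients on the cells based at $0$ are regular.

The $0$-chain $J_0(\omega)=(f_k(\omega))_k$ is regular. Indeed, let $f^{(m)}$ be $f_0$ with the coordinates outside $B_m$ frozen at a configuration $\eta$. By \eqref{eq:holder} and Fubini's theorem, for almost every $\eta$ we have $\|f_0-f^{(m)}\|_p=O(m^{-\infty})$ for all $p$, and we telescope. Finally, put
\[
\delta G(\omega^0,\dots,\omega^{n})=\sum_{i=0}^n(-1)^iG(\omega^0,\dots,\widehat{\omega^i},\dots,\omega^n).
\]
This operator preserves regularity, commutes with $\partial$, and satisfies $\delta^2=0$.

\step{Step 3 -- Going up:}
We construct, for $1\le n\le d+1$, regular $n$-chains $J_n(\omega^0,\dots,\omega^n)$ such that, almost surely for every admissible tuple,
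\begin{equation}\label{eq:up}
\partial J_n=\delta J_{n-1},\qquad J_n(\omega^0,\omega^0,\omega^2,\dots,\omega^n)=0 .
\end{equation}
Suppose that $J_{n-1}$ is constructed and let $G=\delta J_{n-1}=\sum_mG_m$. Then $G$ vanishes when $\omega^1=\omega^0$, and $\partial G=\delta^2J_{n-2}=0$ if $n\ge2$. Order $\Z^d$ lexicographically. Let $\omega^{<x}$ equal $\omega^1$ on the sites before $x$ and $\omega^0$ on the others, and define $\omega^{\le x}$ similarly. Set
\[
D_xG=G(\omega^0,\omega^{\le x},\omega^2,\dots,\omega^n)-G(\omega^0,\omega^{<x},\omega^2,\dots,\omega^n).
\]
Both tuples are admissible. The chain $D_xG_m$ is supported within distance $Cm$ of $x$, so $D_xG$ almost surely has finite support. It is a cycle if $n\ge2$, and has total mass zero if $n=1$, by \eqref{eq:conserve}. Hence $\partial h_xD_xG=D_xG$ by \eqref{eq:cone}. Define
\[
J_n=\sum_m\sum_xh_xD_xG_m .
\]
A coefficient of the $m$-th term depends on coordinates within distance $Cm$, and is a combination with bounded weights of at most $Cm^{2d}$ coefficients of $G_m$, evaluated at admissible tuples. So $J_n$ is regular, and on each cell the double series almost surely has finitely many nonzero terms. It vanishes when $\omega^1=\omega^0$. Telescoping in $x$ gives $\partial J_n=\sum_xD_xG=G$, which proves \eqref{eq:up}. Since $J_{d+1}=0$, we obtain $\delta J_d=0$.

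\step{Step 4 -- Going down:}
From now on all arguments are independent, and \eqref{eq:regular} is required only for independent tuples. We claim that a regular chain $G$ with at least two arguments and $\delta G=0$ is of the form $\delta K$, with $K$ regular. Let $g=\sum g_m$ be one of its coefficients at the origin. The identity $\delta g(\eta,\omega^0,\dots,\omega^n)=0$ reads $g=\delta[g(\eta,\cdot)]$. By Fubini's theorem, for almost every $\eta$ this holds almost surely, and $\sum_mm^a\|g_m(\eta,\cdot)\|_p<\infty$ for all integers $a,p\ge1$. Fix such an $\eta$, take the functions $g(\eta,\cdot)$ as the coefficients of $K$ at the origin, and extend by equivariance. This proves the claim.

Start with $K_{d+1}=0$, so that $\delta(J_d-\partial K_{d+1})=0$. If $\delta(J_n-\partial K_{n+1})=0$ and $n\ge1$, write $J_n-\partial K_{n+1}=\delta K_n$. Then
\[
\delta(J_{n-1}-\partial K_n)=\partial J_n-\partial(J_n-\partial K_{n+1})=0 .
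\]
We end with a regular, hence quasi-local, integer flow $J=K_1(\omega)$ such that $J_0-\partial J$ takes the same value on two independent samples. It is therefore a constant integer. Since $\E\,\partial J(0)=0$, this integer is $\nu$. \qed

\subsection{Proof of Proposition \ref{prop:match}}

Each lattice site carries $\nu$ tokens, which must be matched with the points. We cut $\Z^d$ into tiles so large that each can pay for its outgoing flow with its own tokens. The tiles are built from the following nets, constructed in the appendix.

\begin{lemma}\label{lem:nets}
There are sets $\Z^d=N_0\supset N_1\supset\cdots$, equivariant functions of $U$, such that distinct points of $N_j$ are at distance at least $2^j$, and every point of $\R^d$ is within $\sqrt d+2^{j+1}$ of $N_j$. For $r\ge2$, on an event of probability at least $1-Ce^{-r^2}$, the sets $N_j\cap B_{r/2}$ with $2^j\le cr/\log^2r$ are determined by the labels in $B_r$.
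\end{lemma}

\step{Step 1 -- Tiles:}
Let $M_y=1+\max_{e\ni y}|J_e|$. For a large constant $A=A(d)$, put
\[
s(u)=\sup_{y\in\Z^d}\Big(AM_y-\frac{|u-y|}{100}\Big),\qquad u\in\R^d .
\]
This function is almost surely finite, $\frac1{100}$-Lipschitz, and at least $A/2$. Define
\[
\mathcal Z=\{z\in\Z^d:z\in N_{\lceil\log_2s(z)\rceil}\}.
\]
Since the nets are nested, distinct $z,z'\in\mathcal Z$ satisfy $|z-z'|\ge\min(s(z),s(z'))$, and thus $|z-z'|>s(z)/2$. Given $u\in\R^d$, let $j=\lceil\log_2(2s(u))\rceil$ and choose $z\in N_j$ with $|u-z|\le9s(u)$. Then $s(z)\le2s(u)\le2^j$, so $z\in\mathcal Z$. Consequently the Voronoi cell of $z\in\mathcal Z$ contains $z+B_{s(z)/4}$ and is contained in $z+B_{10s(z)}$.

Let $T_z$ be the set of lattice sites whose nearest point in $\mathcal Z$ is $z$, ties being broken lexicographically. We have $|T_z|\ge cs(z)^d$. Since the Voronoi cell is convex, at most $Cs(z)^{d-1}$ edges leave $T_z$. On each of them $|J_e|\le2s(z)/A$. As $c$ and $C$ depend only on $d$, we can fix $A$ so that
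\begin{equation}\label{eq:pay}
\sum_{e\text{ leaving }T_z}|J_e|\le|T_z| .
\end{equation}

\step{Step 2 -- The matching:}
For each edge $e$ leaving $T_z$ with $J_e>0$, the tile $T_z$ gives $J_e$ of its own tokens to the tile at the other end. Edges and tokens are taken in lexicographic order, and there are enough tokens by \eqref{eq:pay}. By \eqref{eq:div}, $T_z$ then holds $\sum_{k\in T_z}X(Q_k)$ tokens. Match them in lexicographic order with the \emph{slots} $(k,i)$, where $k\in T_z$ and $1\le i\le X(Q_k)$. This assignment depends only on $J$ and the nets.

Extract from $U_k$ a uniform unit vector $u_k$, independent of the nets, and order the points of $Q_k$ by their projection on $u_k$. The slot $(k,i)$ stands for the $i$-th of these points. We have obtained an equivariant bijection between tokens and points, which defines $\xi$. A token ends in its own tile or in a neighboring one, so $|\xi_0|\le Cs(0)$. A union bound gives item 1.

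\step{Step 3 -- Locality:}
We may assume that $r$ is large. Let $t=c_0r/\log^2r$, with $c_0$ small. Consider the event of Lemma \ref{lem:nets}, intersected with
\[
\{AM_y\le t\text{ for }|y|\le r\}\cap\{AM_y\le|y|/200\text{ for }|y|>r\}.
\]
Its complement has probability at most $\varepsilon(r)$. On this event, the sites outside $B_r$ do not contribute to $s$ on $B_{r/2}$, and $s\le t$ there. So $\mathcal Z\cap B_{r/2}$ is determined by $(J,U)$ in $B_r$. The slots of the tokens at $0$ depend only on the tiles within two steps of the tile of $0$, and on the flow on and around them. All these tiles lie in $B_{Ct}$. Hence two configurations in the event which agree in $B_r$ give the same slots, located in $B_r$. This proves item 2.

For item 3 we check that the ordering within a cell is stable. Take two configurations of $n$ points with $W_1\le\delta<1$. With probability at least $1-Cn^2\sqrt\delta$, any two points of the first at distance more than $\sqrt\delta$ have projections more than $2\delta$ apart. The $i$-th projections of the two configurations differ by at most $\delta$, and each point of the second is within $\delta$ of a point of the first. So, on this event, the $i$-th points are within $2\sqrt\delta$ of each other. Now resample outside $B_{3r}$, take $\delta=\osc_r(X)^{2/3}$, and sum over the edges and cells that meet $B_r$. Together with the previous paragraph, this gives item 3. \qed

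\section{Proof of Theorem \ref{thm:gaf}}\label{sec:gaf}

In this section and the next, $e=[v,v']$ denotes an oriented side of a cell. Suppose that we are given an antisymmetric real function $V_e$ and angles $\vartheta_v\in[0,2\pi)$ such that
\begin{equation}\label{eq:V}
\sum_{e\subset\partial Q_k}V_e=2\pi(X(Q_k)-1),\qquad\vartheta_{v'}-\vartheta_v\equiv V_e\pmod{2\pi},
\end{equation}
the boundary being oriented counterclockwise. Sending
\begin{equation}\label{eq:J}
J_e=\frac1{2\pi}(V_e-\vartheta_{v'}+\vartheta_v)
\end{equation}
across $e$ into the cell on its left defines an integer flow satisfying \eqref{eq:div} with $\nu=1$. If $X$ is the zero set of an entire function $F$ with no zero on the grid, a solution of \eqref{eq:V} is
\begin{equation}\label{eq:wind}
V_e=\int_e\dd\arg F-\pi\Im(\bar vv'),\qquad\vartheta_v\equiv\arg F(v)+\pi v_1v_2 .
\end{equation}
This follows from the argument principle and from $v_1'v_2'-v_1v_2\equiv\Im(\bar vv')\pmod 2$. We take for $F$ the Gaussian analytic function. By Proposition \ref{prop:match} and \eqref{eq:holder}, it suffices to show that $(X,J)$ is an equivariant function of an i.i.d.\ field, that $J$ is sub-Gaussian, and that $\osc_r(J)+\osc_r(X)\le Ce^{-cr^2}$.

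\step{Step 1 -- Equivariance:}
If $W$ is a complex white noise, we may define $F$ by
\[
F^*(z):=F(z)e^{-\pi|z|^2/2}=\int K(z,w)\,W(\dd w).
\]
The unitary operators $\mathcal T_kf(z)=(-1)^{k_1k_2}e^{-i\pi\Im(z\bar k)}f(z+k)$ form a representation of $\Z^2$ and commute with $K$. The variables $\omega_k=(\mathcal T_kW)|_Q$ are i.i.d.\ and determine $W$. Shifting them by $k$ replaces $F^*$ by $\mathcal T_kF^*$, which translates $X$, $V$ and $\vartheta$.

\step{Step 2 -- Tails:}
By rotation invariance we may take $e=[0,1]$. Let $n\ge16$. With probability at least $1-Ce^{-n^2}$, we have $|a_j|\le n+j$ for all $j$, and $|a_l|\ge e^{-n}$ for some $l\le n$. Then $|F|\le e^{Cn}$ on $B_{\sqrt n}$. Choose $|\alpha|=1$ with $\alpha a_l>0$, and let $g$ be the entire function equal to $\Re(\alpha F)$ on $\R$. If $g$ has $p$ zeros in $[0,1]$, then Cauchy's inequality and division by Blaschke factors of $B_{\sqrt n}$ give
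\[
e^{-n}/\sqrt{n!}\le\max_{B_1}|g|\le(2/\sqrt n)^pe^{Cn}.
\]
So $p\le Cn$, and $|V_e|\le\pi(p+1)\le Cn$. Thus $J$ is sub-Gaussian.

\step{Step 3 -- Resampling:}
Let $\tilde F$ and $\tilde X$ correspond to $\omega^r$. Since $|K(z,w)|=e^{-\pi|z-w|^2/2}$, subharmonicity gives $\E\sup_{B_3}|F-\tilde F|^2\le Ce^{-cr^2}$. Let $e$ be a side of $Q$ and $0<\delta<1$. The integer $J_e$ is constant along the segment from $F$ to $\tilde F$ if $|F-\tilde F|<\delta<|F|$ on $e$ and $|\Im F|>\delta$ at both endpoints. Moreover $\P(\min_e|F|\le\delta)\le C\sqrt\delta$, because on this event either $\sup_e|F'|>\delta^{-1/4}$, or $|F|\le2\delta^{3/4}$ at a point of a fixed $\delta$-net of $e$. Taking $\delta=e^{-c'r^2}$ with $c'$ small bounds $\osc_r(J)$.

Let $f$ be $1$-Lipschitz on $Q$ with $|f|\le2$, and let $f_\delta$ be a mollification of $f1_Q$ at scale $\delta$. Then
\[
\int f_\delta\,\dd(X-\tilde X)=\frac1{2\pi}\int\Delta f_\delta\,\log|F/\tilde F|,\qquad|\Delta f_\delta|\le C\delta^{-2}.
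\]
Also, $|f_\delta-f1_Q|$ is bounded by a function of integral $O(\delta)$ which does not depend on $f$. Kantorovich duality therefore gives
\[
\osc_r(X)\le C\delta+C\delta^{-2}\sup_{z\in B_3}\E\big|\log|F(z)/\tilde F(z)|\big| .
\]
The last expectation is at most $Ce^{-cr^2}$, by the inequality $|\log(a/b)|\le(|a-b|/\min(a,b))^{1/2}$ and Cauchy--Schwarz. We conclude with the same choice of $\delta$. \qed

\section{Proof of Theorem \ref{thm:gin}}\label{sec:gin}

Let $X_N$ be the Ginibre ensemble with $N$ points, of density proportional to $|\Delta(z_1,\dots,z_N)|^2\prod e^{-\pi|z_i|^2}$, where $\Delta$ now denotes the Vandermonde determinant. Its kernel $K_N$ projects on the span of the functions $z^je^{-\pi|z|^2/2}$, $0\le j<N$, and $X_N$ converges in law to the Ginibre process $X$. Put $P_N(z)=\prod(z-z_i)$.

Let $\psi$ be an independent whole-plane Gaussian free field with covariance $-\frac12\log|z-w|$. Its additive constant matters only modulo $2\pi$, and we take it uniform and independent of the rest. Let $\psi_v$ be the average of $\psi$ against a fixed smooth radial probability density supported in the unit disk about $v$. We modify \eqref{eq:wind} into
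\begin{equation}\label{eq:windN}
\begin{split}
V^N_e&=\int_e\dd\arg P_N-\pi\Im(\bar vv')+\psi_{v'}-\psi_v,\\
\vartheta^N_v&\equiv\arg P_N(v)+\pi v_1v_2+\psi_v .
\end{split}
\end{equation}
Then \eqref{eq:V} holds for $X_N$, and \eqref{eq:J} defines a flow $J^N$.

\subsection{The limiting flow}

\begin{lemma}\label{lem:limit}
The pair $(X_N,J^N)$ converges in law to a stationary pair $(X,J)$ satisfying \eqref{eq:div} with $\nu=1$, and $J$ is sub-Gaussian.
\end{lemma}

\begin{proof}
Let $\varphi_e(x)=\arg\frac{v'-x}{v-x}\in(-\pi,\pi)$, so that $\int_e\dd\arg P_N=\int\varphi_e\,\dd X_N$. For large $T$ we have $\int_{B_T}\varphi_e(x)\dd x=\pi\Im(\bar vv')$, because $\int_{B_T}(z-x)^{-1}\dd x=\pi\bar z$ in $B_T$. Outside $B_T$, $\varphi_e$ is the imaginary part of
\[
g(x)=1_{|x|>T}\log\frac{1-v'/x}{1-v/x}.
\]
The variable $\int g\,\dd X_N$ is centered, by rotation invariance. As $g$ has only negative angular frequencies, $(K-K_N)gK_N=0$. Hence
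\[
\E\Big|\int g\,\dd X_N\Big|^2=\|(1-K_N)gK_N\|_{\mathrm{HS}}^2\le\|[g,K]\|_{\mathrm{HS}}^2=\iint|g(x)-g(y)|^2e^{-\pi|x-y|^2}\le\frac CT .
\]
The same bound holds for $X$, with $g$ restricted to any annulus $T<|x|<T'$. So
\[
A_e=\lim_{T\to\infty}\int_{B_T}\varphi_e\,(\dd X-\dd x)
\]
exists in $L^2$, and $(X_N,V^N)$ converges in law to $(X,V)$, where $V_e=A_e+\psi_{v'}-\psi_v$. Replacing $B_T$ by a fixed translate changes the integral by a centered variable of variance $O(1/T)$, since $\Var\int f\dd X\le\|f\|_2^2$. Thus $(X,V)$ is stationary.

The angle $\vartheta_0^N$ is uniform and independent of $(X_N,V^N)$, and the other angles follow from \eqref{eq:V}. Define $\vartheta$ from $V$ in the same way. Every $\vartheta_v$ is then uniform and independent of $(X,V)$, so $(X,V,\vartheta)$ is stationary. Almost surely no $\vartheta_v$ is zero, so the flows converge as well.

For the tails, take $v=0$ and $t\in\R$. Let $\dd\mu=e^{-\pi|x|^2}\dd x$, and let $\|\cdot\|$ be the normalized $L^2$ norm on the circle $|x|=2$. For $|x|\ge2$ we have $t\varphi_e=2\Re H$, where $H=\frac t{2i}\log(1-v'/x)$ and $|H|\le|t|$. For a polynomial $p$ of degree less than $N$, let $q$ be the polynomial part of $pe^H$. The map $p\mapsto q$ has determinant one, and $p$ is the polynomial part of $qe^{-H}$. So $\|p\|\le e^{|t|}\|q\|$ and $\|pe^H-q\|\le e^{2|t|}\|q\|$. The function $pe^H-q$ contains only negative powers, and is orthogonal to $q$ on every circle of radius at least $2$. Splitting the integral at $|x|=2$ gives
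\[
\int|p|^2e^{t\varphi_e}\dd\mu\le\int|q|^2\dd\mu+2e^{6|t|}\|q\|^2 .
\]
Taking determinants of these quadratic forms and using Andr\'eief's identity, we get
\[
\E e^{t\int\varphi_e\dd X_N}\le\prod_{j\ge0}\Big(1+2e^{6|t|}\frac{(4\pi)^j}{j!}\Big)\le e^{C(1+t^2)} .
\]
By Fatou's lemma $A_e$ is sub-Gaussian, and hence so is $J_e$.
\end{proof}

\subsection{Decoupling across an annulus}

In this subsection we dilate the plane by $\sqrt\pi$, which preserves the law of $\psi$. The points then have density $|\Delta|^2/(N!\,Z)$ with respect to $w^{\otimes N}$, where $\dd w=\pi^{-1}e^{-|z|^2}\dd z$ and $Z=\prod_{0\le j<N}j!$. Take a large $\rho$ with $\rho^2\in\N+\frac13$, put $R=2\rho$, and let $N>R^2$.

Let $x$ be the $n$ points in $B_\rho$, $y$ the $\ell$ points in the annulus $B_R\setminus B_\rho$, and $x'$ the $N-n'$ remaining points, where $n'=n+\ell$. Expand
\[
\psi(\rho e^{i\phi})=\zeta_0+\Im\sum_{m\ge1}\frac{\zeta_m}{\sqrt m}e^{im\phi},\qquad
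\psi(Re^{i\phi})=\zeta'_0+\Im\sum_{m\ge1}\frac{\zeta'_m}{\sqrt m}e^{im\phi}.
\]
The pairs $(\zeta_m,\zeta_m')$, $m\ge0$, are independent. For $m\ge1$ they are pairs of standard complex Gaussians with $\E\zeta_m\bar\zeta'_m=\kappa_m:=2^{-m}$ and $\E\zeta_m\zeta_m'=0$. The variable $\zeta_0$ is uniform modulo $2\pi$, and $\zeta_0'-\zeta_0$ is an independent centered Gaussian of variance $\frac12\log2$. For $m\ge1$ set
\begin{align*}
u_m&=m^{-1/2}\sum_i(x_i/\rho)^m,&u'_m&=-m^{-1/2}\sum_i(R/x_i')^m,\\
\alpha_m&=m^{-1/2}\sum_i(\rho/y_i)^m,&\alpha'_m&=m^{-1/2}\sum_i(y_i/R)^m .
\end{align*}
The values of $\arg P_N+\psi$ on the two circles are encoded by $n$, $n'$ and
\begin{align*}
b&=\zeta+\bar u-\alpha+\kappa u',&\theta&=\zeta_0+\textstyle\sum\arg(-y_i)+\sum\arg(-x'_i),\\
b'&=\bar\zeta'+\bar u'+\alpha'+\kappa u,&\theta'&=-\zeta_0'-\textstyle\sum\arg(-x_i').
\end{align*}
Here sequences are indexed by $m\ge1$ and multiplied termwise, and $\theta,\theta'$ are taken modulo $2\pi$.

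\begin{proposition}\label{prop:annulus}
Uniformly in $N>R^2$, we have $\beta\big(\sigma(x,\theta,b),\sigma(x',\theta',b')\big)\le Ce^{-\rho^2/20}$.
\end{proposition}

The proof writes the joint law through a kernel $\mathsf T$ that does not depend on $N$. We show that $\mathsf T$ has rank one up to a relative error $Ce^{-\rho^2/10}$ in $L^2$, and that passing from $L^2$ to total variation costs only a factor $e^{C\rho}$.

\step{Step 1 -- A basis:}
Let $\gamma$ be the law of $(\zeta_m)_{m\ge1}$. For $s,t\in\ell^2$, write $s\cdot t=\sum s_mt_m$ and
\[
e_{s,t}(b)=\exp(s\cdot b+\bar t\cdot\bar b-s\cdot\bar t).
\]
Let $\Sch_\lambda(s)$ be the Schur function of the partition $\lambda$, evaluated at the power sums $p_m=\sqrt m\,s_m$. Schur functions are obtained from the monomials $\prod s_m^{k_m}/\sqrt{k_m!}$ by an orthogonal change of basis in each degree \cite[I.4]{Mac}, and $e_{s,t}$ is the generating function of the complex Hermite polynomials. So there is an orthonormal basis $(H_{\lambda,\tilde\lambda})$ of $L^2(\gamma)$ such that
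\begin{equation}\label{eq:basis}
e_{s,t}=\sum_{\lambda,\tilde\lambda}\Sch_\lambda(s)\overline{\Sch_{\tilde\lambda}(t)}\,H_{\lambda,\tilde\lambda}.
\end{equation}
Let $\mathcal H$ be the $L^2$ space of functions of $(n,\theta,b)$, for the counting measure on $\Z$, the uniform probability on the circle, and $\gamma$. It has the basis $1_{\{n\}}e^{iq\theta}H_{\lambda,\tilde\lambda}$, with $n,q\in\Z$. We index this basis by the pairs of sets
\[
S=\{k+\lambda_i-i:i\ge1\},\quad\tilde S=\{\tilde k+\tilde\lambda_i-i:i\ge1\},\qquad k=n+\tfrac q2,\quad\tilde k=n-\tfrac q2 .
\]
Both sets lie in $\Z$ if $q$ is even, and in $\Z+\frac12$ if $q$ is odd. We call $k$ the charge of $S$ and $\mathcal E(S)=|\lambda|+k^2/2$ its energy. Adding an element $j$ to $S$ raises the charge by $1$ and the energy by $j+\frac12$.

We use the boson--fermion correspondence \cite{MJD} in the form of the power series identity
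\begin{equation}\label{eq:bf}
\begin{split}
\Gamma_k(s,s')&:=\Delta(y)\prod_iy_i^k\,\exp\big(\kappa s\cdot s'-s\cdot\alpha+s'\cdot\alpha'\big)\\
&=\sum_{S\subset S'}\pm\rho^{|\lambda|}R^{-|\lambda'|}\det(y_i^j)_{i\le\ell,\ j\in S'\setminus S}\,\Sch_\lambda(s)\Sch_{\lambda'}(s').
\end{split}
\end{equation}
Here $S$ has charge $k$ and partition $\lambda$, $S'$ has charge $k+\ell$ and partition $\lambda'$, and the sign depends only on $(S,S')$. For $k=n$, $s=u$ and $s'=u'$, this is the Laplace expansion of $\Delta(x,y,x')$ along its three groups of variables.

\step{Step 2 -- The Markov property:}
Fix $x,y,x'$. For square integrable functions $\Phi,\Psi$ of $(\theta,b)$, define
\[
\mathcal B(\Phi,\Psi)=\frac{|\Delta(x,y,x')|^2}{|\Delta(x)|^2|\Delta(x')|^2\prod|x_i'|^{2n'}}\;
\E_\psi\Big[\frac{\Phi(\theta,b)}{e_{u,u}(b)}\,\frac{\Psi(\theta',b')}{e_{u',u'}(b')}\Big].
\]
This bilinear form is bounded, uniformly when the points stay away from the two circles. Indeed, the density of $(b,b')$ with respect to $\gamma\otimes\gamma$ is a shifted product of Mehler kernels with parameters $2^{-m}$, which is in $L^p$ for $p<3$. The density of $(\theta,\theta')$ is bounded, and $1/e_{u,u}$ and $1/e_{u',u'}$ have all moments.

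We compute $\mathcal B$ on $\Phi=e^{iq\theta}e_{s,t}$ and $\Psi=e^{iq'\theta}e_{s',t'}$. The angles contribute
\[
1_{q=q'}\,2^{-q^2/4}\prod_i(-y_i/|y_i|)^q .
\]
Since $e_{s,t}(b)/e_{u,u}(b)=e_{s-u,t-u}(b-\bar u)$, the other modes contribute $e^{\Theta(s,s')}\overline{e^{\Theta(t,t')}}$, where
\begin{align*}
\Theta(s,s')&=\kappa(s-u)\cdot(s'-u')+(s-u)\cdot(\kappa u'-\alpha)+(s'-u')\cdot(\kappa u+\alpha')\\
&=\kappa s\cdot s'-s\cdot\alpha+s'\cdot\alpha'+\big[u\cdot\alpha-\kappa u\cdot u'-u'\cdot\alpha'\big].
\end{align*}
The exponential of the bracket is the inverse of
\[
\prod_{i,j}(1-x_i/y_j)\prod_{i,j}(1-x_i/x'_j)\prod_{i,j}(1-y_i/x_j').
\]
It cancels the interaction between the three groups in the Vandermonde determinant, and this is the reason for our choice of the variance of $\psi$. What remains is
\begin{equation}\label{eq:B}
\mathcal B(\Phi,\Psi)=1_{q=q'}(-1)^{q\ell}\,2^{-q^2/4}\,\Gamma_k(s,s')\overline{\Gamma_{\tilde k}(t,t')},
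\end{equation}
with the same branch of $y_i^{1/2}$ in both factors. By density, $\mathcal B$ depends only on $n$ and $y$.

\step{Step 3 -- The transfer kernel:}
For bounded functions $F(x,\theta,b)$ and $G(x',\theta',b')$, define
\begin{align*}
\mathsf L_F(n,\theta,b)&=\frac{\rho^{-n^2}e^{n\rho^2}}{n!}\int|\Delta(x)|^2e_{u,u}(b)F(x,\theta,b)\,\dd w^{\otimes n}(x),\\
\mathsf R_G(n',\theta',b')&=\frac{R^{n'^2}e^{-n'R^2}}{(N-n')!}\int|\Delta(x')|^2\prod_i|x_i'|^{2n'}e_{u',u'}(b')G(x',\theta',b')\,\dd w^{\otimes(N-n')}(x').
\end{align*}
The integrals are over $|x_i|<\rho$ and $|x_i'|>R$, and both functions are set to zero when their first argument is outside $[0,N]$. For real $j$, put
\[
g_j(r)=r^{2j+1}e^{-r^2},\qquad a_j=g_j(\rho),\qquad a'_j=g_j(R).
\]
Let $w_j^{\mathrm{in}},w_j^{\mathrm{mid}},w_j^{\mathrm{out}}$ be the integrals of $|z|^{2j}\dd w$, that is, of $2g_j(r)\dd r$, over the three regions. The first is used only for $j\ge0$. Finally, for $S$ of charge $k$, let $D(S)=2^{-\mathcal E(S)}e^{3\rho^2k/2}$. Adding $j$ to $S$ multiplies $D(S)$ by $(a_j/a_j')^{1/2}$. We claim that
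\begin{equation}\label{eq:transfer}
Z\,\E[FG]=\mathsf T(\mathsf L_F,\mathsf R_G),
\end{equation}
where $\mathsf T$ is the bilinear form on $\mathcal H$ whose only nonzero entries are
\begin{equation}\label{eq:entries}
\mathsf T\big((S,\tilde S),(S\cup A,\tilde S\cup A)\big)=\pm D(S)D(\tilde S)\prod_{j\in A}\frac{w_j^{\mathrm{mid}}}{a'_j},
\end{equation}
for finite sets $A$ in the same coset of $\Z$ as $S$ and disjoint from $S\cup\tilde S$. The sign is $+$ when $S=\tilde S$.

Indeed, by Step 2, \eqref{eq:transfer} holds if the block $(n,n')$ of $\mathsf T$ is
\[
\rho^{n^2}e^{-n\rho^2}R^{-n'^2}e^{n'R^2}\frac1{\ell!}\int\mathcal B\,\dd w^{\otimes\ell}(y).
\]
The entries of $\mathcal B$ are read from \eqref{eq:basis}, \eqref{eq:bf} and \eqref{eq:B}. By Andr\'eief's identity, the normalized integral of the two determinants is $\prod_{j\in A}w_j^{\mathrm{mid}}$ if $S'\setminus S=\tilde S'\setminus\tilde S=A$, and zero if these sets differ. Since $n^2+q^2/4=(k^2+\tilde k^2)/2$, the remaining factors equal
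\[
\rho^{\mathcal E(S)+\mathcal E(\tilde S)}R^{-\mathcal E(S')-\mathcal E(\tilde S')}e^{n'R^2-n\rho^2}=D(S)D(\tilde S)\prod_{j\in A}\frac1{a_j'} .
\]
This gives \eqref{eq:entries}.

The same method gives the coefficients of $\mathsf L_1$ and $\mathsf R_1$. By the bialternant formula, $\Delta(x)\Sch_\lambda(u)$ vanishes unless $S$ contains all negative integers, and then equals $\pm\rho^{-|\lambda|}\det(x_i^j)_{j\in S,\,j\ge0}$. Next, $\Sch_{\lambda'}(u')$ is, up to sign, the Schur polynomial of the transpose of $\lambda'$ in the variables $R/x_i'$. So $\Delta(x')\prod(x_i')^{n'}\Sch_{\lambda'}(u')$ vanishes unless $S'\subset(-\infty,N)$, and then equals $\pm R^{|\lambda'|}\det((x_i')^j)_{j<N,\,j\notin S'}$. Thus only pairs of equal sets occur, and the nonzero coefficients are respectively
\[
\prod_{j\in S,\ j\ge0}\frac{w_j^{\mathrm{in}}}{a_j}\qquad\text{and}\qquad\prod_{0\le j<N}a_j'\prod_{j<N,\ j\notin S'}\frac{w_j^{\mathrm{out}}}{a_j'} .
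\]
Consequently, with products over integers,
\begin{equation}\label{eq:norms}
\|\mathsf L_1\|^2\le\prod_{j\ge0}\Big(1+\Big(\frac{w_j^{\mathrm{in}}}{a_j}\Big)^2\Big),\qquad
\|\mathsf R_1\|^2\le\prod_{0\le j<N}(a_j')^2\prod_{j<N}\Big(1+\Big(\frac{w_j^{\mathrm{out}}}{a'_j}\Big)^2\Big).
\end{equation}

To justify the exchanges of integrals, first remove from $w$ a $\delta$-neighborhood of the two circles. Then $e_{u,u}$, $e_{u',u'}$ and $\mathcal B$ are bounded in norm, and the computation is valid with smaller moments $w_j^{\bullet}$. Steps 4 and 5 show that the products in \eqref{eq:norms} converge and that the entries \eqref{eq:entries} are square summable. As $\delta\to0$, the form $\mathsf T$ therefore converges in Hilbert--Schmidt norm. The nonnegative functions $\mathsf L_1,\mathsf R_1$ converge in $\mathcal H$ by monotone convergence, and $\mathsf L_F,\mathsf R_G$ converge by domination. This proves \eqref{eq:transfer} and \eqref{eq:norms}.

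\step{Step 4 -- The kernel is almost of rank one:}
Define $j_*$ by $j_*+\frac12=3\rho^2/(2\log2)$, so that $a'_j/a_j=4^{j-j_*}$ and $\rho^2<j_*+1<R^2$. Put
\[
\tau_j=4^{-|j-j_*|},\qquad\mu_j=\frac{w_j^{\mathrm{mid}}}{\max(a_j,a_j')},\qquad S_I=\{j\in I:j<j_*\},
\]
where $I$ is $\Z$ or $\Z+\frac12$. For $S,\tilde S\subset I$, the modulus of \eqref{eq:entries} is $D(S_I)^2$ times a product over $j\in I$ of the following factors.
\begin{center}
\begin{tabular}{c|cccc}
&$j\in S\cap\tilde S$&$j\in S\triangle\tilde S$&$j\in A$&otherwise\\\hline
$j<j_*$&$1$&$\sqrt{\tau_j}$&$\mu_j$&$\tau_j$\\
$j\ge j_*$&$\tau_j$&$\sqrt{\tau_j}$&$\mu_j$&$1$
\end{tabular}
\end{center}
Let $\mathsf T_0$ retain the entries in which no factor $\tau_j$ or $\sqrt{\tau_j}$ occurs. These have $S=\tilde S$, hence $q=0$ and $I=\Z$, and they are those with $S\subset S_\Z\subset S'=S\cup A$. Their value is
\[
D(S_\Z)^2\prod_{j\in S_\Z\setminus S}\mu_j\prod_{j\in S'\setminus S_\Z}\mu_j ,
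\]
so $\mathsf T_0$ has rank one. Writing $\mathcal N_I=D(S_I)^4\prod_{j\in I}(1+\mu_j^2)$ and summing squares, we get
\begin{equation}\label{eq:HS}
\|\mathsf T-\mathsf T_0\|_{\mathrm{HS}}^2\le\sum_I\mathcal N_I\Big(\prod_{j\in I}\Big(1+\frac{2\tau_j+\tau_j^2}{1+\mu_j^2}\Big)-1\Big).
\end{equation}

The function $j\mapsto\log w_j^{\mathrm{mid}}$ is convex, with slope between $2\log\rho$ and $2\log R$. Hence $\log\mu_j$ is $(\log4)$-Lipschitz, and $\log(1+\mu_j^2)$ is $(2\log 4)$-Lipschitz and convex on each side of $j_*$. Comparing the value at each half-integer with the mean of its two neighbors gives
\[
\prod_{j\in\Z+1/2}(1+\mu_j^2)\le C\prod_{j\in\Z}(1+\mu_j^2).
\]
Also $\log D(S_I)^2=3\rho^2k-k^2\log2$, where the charge $k$ of $S_I$ is within $\frac12$ of the maximizer $j_*+\frac12$. So $\mathcal N_{\Z+1/2}\le C\mathcal N_\Z$.

The function $\log g_{j_*}$ takes the same value at $\rho$ and $2\rho$, and its second derivative is at most $-2$. Thus
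\[
\mu_{j_*}\ge2\int_\rho^{2\rho}e^{(r-\rho)(2\rho-r)}\dd r\ge e^{\rho^2/5}.
\]
As $\mu_j\ge\tau_j\mu_{j_*}$, we have $\sum_{j\in I}\tau_j/(1+\mu_j^2)\le\sum_{j\in I}\min(\tau_j,\tau_j^{-1}\mu_{j_*}^{-2})\le C/\mu_{j_*}$. Therefore \eqref{eq:HS} yields
\begin{equation}\label{eq:gap}
\|\mathsf T-\mathsf T_0\|^2_{\mathrm{HS}}\le Ce^{-\rho^2/5}\mathcal N_\Z,\qquad\text{while}\quad\|\mathsf T_0\|_{\mathrm{HS}}^2=\mathcal N_\Z .
\end{equation}

\step{Step 5 -- The normalization:}
We show that
\begin{equation}\label{eq:loss}
Z^{-2}\|\mathsf L_1\|^2\,\mathcal N_\Z\,\|\mathsf R_1\|^2\le e^{C\rho}.
\end{equation}
Let $p_j=\max(a_j,a_j')/j!$ for $j\ge0$. We have $D(S_\Z)^2=\prod_{0\le j<j_*}a_j/a_j'$. By \eqref{eq:norms}, the left side of \eqref{eq:loss} is therefore at most
\[
\prod_{0\le j<N}p_j^2\ \prod_{j\ge0}\Big(1+\Big(\frac{w_j^{\mathrm{in}}}{a_j}\Big)^2\Big)\prod_{j\in\Z}(1+\mu_j^2)\prod_{j<N}\Big(1+\Big(\frac{w_j^{\mathrm{out}}}{a_j'}\Big)^2\Big).
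\]
Differentiating $r^{2j+2}e^{-r^2}$ shows that $rg_j(r)/|j+1-r^2|$ bounds $\int_0^r2g_j$ when $j+1>r^2$, and bounds $\int_r^\infty2g_j$ when $j+1<r^2$. Put
\[
\eta_j=\frac\rho{|j+1-\rho^2|}+\frac R{|j+1-R^2|}.
\]
Then $w_j^{\mathrm{in}}/a_j\le\eta_j$ if $j+1>\rho^2$, $w_j^{\mathrm{out}}/a'_j\le\eta_j$ if $j+1<R^2$, and $\mu_j\le\eta_j$ if $j+1\notin[\rho^2,R^2]$. So, for each $j$, all but at most one of the factors in the last three products are bounded by $1+\eta_j^2$. The exceptional factor is absent if $j<0$ or $j\ge N$. Otherwise its product with $p_j^2$ is at most $1+p_j^2$, because each $w_j^\bullet$ is at most $j!$. Finally,
\[
\sum_{j\ge0}\log(1+p_j^2)\le\sum_{j\ge0}p_j\le\rho+R,\qquad\sum_{j\in\Z}\log(1+\eta_j^2)\le C\rho,
\]
the second bound using that $\rho^2$ and $R^2$ are at distance $\frac13$ from $\Z$. This proves \eqref{eq:loss}.

\step{Step 6 -- Total variation:}
Let $(F_i)$ and $(G_j)$ be the indicators of finite partitions in the two $\sigma$-algebras. The functions $\mathsf L_{F_i}$ and $\mathsf R_{G_j}$ are nonnegative, with sums $\mathsf L_1$ and $\mathsf R_1$. View $\mathsf T-\mathsf T_0$ as an $L^2$ kernel. By \eqref{eq:transfer}, Cauchy--Schwarz, \eqref{eq:gap} and \eqref{eq:loss},
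\[
\sum_{i,j}\Big|\E[F_iG_j]-\frac1Z\mathsf T_0(\mathsf L_{F_i},\mathsf R_{G_j})\Big|\le\frac1Z\iint\mathsf L_1\,|\mathsf T-\mathsf T_0|\,\mathsf R_1\le Ce^{C\rho-\rho^2/10}.
\]
A probability matrix within $\epsilon\le1$ in $\ell^1$ of a matrix of rank one is within $C\epsilon$ of the product of its marginals, as one sees by summing over rows and over columns. This proves Proposition \ref{prop:annulus}. \qed

\subsection{End of the proof}

By the Markov property of the free field \cite{She}, $\psi$ equals, in $B_\rho$ and outside $B_R$, the harmonic extension of its boundary values plus zero-boundary fields $\psi^{\mathrm{in}}$ and $\psi^{\mathrm{out}}$. These two fields are independent of each other, of the boundary values, and of the points. Modulo $2\pi$, the field $\arg P_N+\psi$ equals
\[
\sum_i\arg(z-x_i)+\theta+\Im\sum_m\frac{b_m-\bar u_m}{\sqrt m}\Big(\frac z\rho\Big)^m+\psi^{\mathrm{in}}
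\]
for $|z|<\rho$, and
\[
n'\arg z+\sum_i\arg\Big(1-\frac z{x_i'}\Big)-\theta'+\Im\sum_m\frac{\bar b'_m-u'_m}{\sqrt m}\Big(\frac R{\bar z}\Big)^m+\psi^{\mathrm{out}}
\]
for $|z|>R$. In view of \eqref{eq:windN}, apart from a layer of bounded width along the circles, $(X_N,J^N)$ is a function of $(x,\theta,b,\psi^{\mathrm{in}})$ inside, and of $(x',\theta',b',\psi^{\mathrm{out}})$ outside.

We return to unit intensity. For large $r$, choose $\rho$ as above with $1.3r\le\rho/\sqrt\pi\le1.35r$. By Proposition \ref{prop:annulus}, the restrictions of $(X_N,J^N)$ to $B_{1.2r}$ and to the complement of $B_{2.8r}$ have coefficient $\beta$ at most $Ce^{-cr^2}$. Total variation is lower semicontinuous under weak convergence, so the same holds for the pair $(X,J)$ of Lemma \ref{lem:limit}. It still holds after adding the labels $U$.

Apply Proposition \ref{prop:match} to $(X,J)$. The resulting field $\xi$ is stationary and sub-Gaussian. Use item 2 with radius $r/10$ at the sites $|k|\le r$, and with radius $|k|/30$ at the sites $|k|\ge3r$. Outside an event of probability at most
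\[
Cr^2\varepsilon(r/10)+\sum_{|k|\ge3r}\varepsilon(|k|/30)\le C\exp(-cr^2/\log^4r),
\]
the two families of perturbations agree with functions of the two restrictions. This proves Theorem \ref{thm:gin}. \qed

\section{Appendix: Construction of the nets}\label{sec:nets}

\begin{proof}[Proof of Lemma \ref{lem:nets}]
We use the following result of Linial \cite{Lin}. Given a graph of degree at most $D$ with a proper coloring by $n$ colors, a deterministic rule produces a maximal independent set, the decision at each vertex depending only on the colored ball of radius $C_D(1+\log^*n)$ around it.

Given $N_{j-1}$, join two of its points if their distance is less than $2^j$. This graph has degree at most $5^d$. We let $N_j$ be a maximal independent set of it, which gives the separation and covering properties. It is built in stages $i=1,2,\dots$, starting from the empty set. At stage $i$, every site of $\Z^d$ draws from its label a fresh uniform color among $2^{2^i}$. A vertex is active if it is neither in nor adjacent to the current set, and its color differs from those of its neighbors. We add the set given by Linial's rule on the graph of active vertices. A vertex whose color at stage $i$ differs from those of its neighbors is settled after that stage, so almost surely every vertex is eventually settled. Its state after stage $i$ depends only on the graph and the colors within $Ci^2$ steps.

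Take $i=\lceil3\log_2r\rceil$. With probability at least $1-Cr^{2d+1}2^{-r^3}$, for each $j\le\log_2r$ the colors of level $j$ and stage $i$ are distinct in $B_r$. On this event, by induction on $j$, the labels in $B_r$ determine $N_j$ in the ball of radius $r-C2^ji^2$. This radius is at least $r/2$ when $2^j\le cr/\log^2r$.
\end{proof}

\end{document}
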